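# The Price of No-Regret Learning in Many-Player Strongly Monotone Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player smooth and strongly monotone games with scalar actions, in which each player observes only her own exact reward. Ba, Lin, Zhang and Zhou gave a learner with regret $\tilde O(\sqrt T)$ and squared distance $\tilde O(N/\sqrt T)$ to equilibrium, and called it doubly optimal. We show that, with regret measured against adaptive adversaries, no learner is doubly optimal uniformly in $N$ and $T$. Without a regret requirement, the error is negligible after $\tilde O(N)$ rounds. If every player guarantees regret $R$, it is $\Omega(N/R)$ as long as $R^3T\lesssim N^4$, even when everyone knows the equilibrium in advance. This threshold is sharp up to logarithms: above it, an uncoupled algorithm has regret $O(R)$ and error smaller than any power of $T$. Among regret-optimal learners, the rate $N/\sqrt T$ is therefore unimprovable until $T=\tilde\Theta(N^{8/5})$, and then the error collapses. The lower bound also holds, up to $T\approx N^{4/3}$, in one explicit analytic game with polynomially small noise.

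## 1 Introduction

In multi-agent online learning, several players repeatedly choose actions and collect rewards that depend on everyone's choice. Under bandit feedback, a player sees only her reward. She cannot tell whether her rivals are fellow learners or something hostile, so two things are asked of her algorithm. It should have small regret in every environment. When all players use it, their actions should approach a Nash equilibrium quickly.

Ba et al. (2021) call an algorithm *doubly optimal* if it is best possible in both respects. For smooth and strongly monotone games of total dimension $n$, they give a barrier method whose squared distance to equilibrium is $\tilde O(n/\sqrt T)$, and they compare this with the lower bound of Shamir (2013). They also note that, a priori, requiring no regret might raise the lower bound.

Shamir's bound, however, is driven by observation noise, while the main model of Ba et al. has exact rewards from a fixed game. There the players can take turns measuring their slopes and converge geometrically. So for exact or nearly exact rewards the question remains: *does optimal regret slow down convergence to equilibrium, and by how much?*

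### 1.1 Related Work

Bravo et al. (2018) obtained the rate $T^{-1/3}$ in strongly monotone games. It was improved to $T^{-1/2}$ by Drusvyatskiy et al. (2021) under extra smoothness, and by Ba et al. (2021), who built on Hazan and Levy (2014). With exact and jointly differentiable rewards, Huang and Hu (2023) reach nearly $1/T$ in a fixed game. Under gradient feedback, doubly optimal algorithms were given by Cai and Zheng (2023) and Jordan et al. (2023).

The lower bounds of Shamir (2013) and Fiegel et al. (2025) come from the difficulty of locating an unknown solution from noisy data. They do not use a regret requirement. Muthukumar et al. (2020) do use one, to rule out almost sure convergence for a restricted class of learners in matrix games. For a single player, Auer and Chiang (2016) and Qian and Wei (2026) show that an adaptive adversary can make two bandit guarantees incompatible. Like them, we use an adversary who imitates a benign environment. In our setting, the other players' exploration is what hides the adversary.

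We borrow three further ideas. Testing the environment and falling back on a safe algorithm appears in Daskalakis et al. (2011) and Bubeck and Slivkins (2012). Rare random experiments around a fixed action appear in Foster and Young (2006). The fact that few of many independent players can influence one noisy signal goes back to Fudenberg et al. (1998) and Al-Najjar and Smorodinsky (2000). We use it in the mutual-information form of Sugaya and Wolitzky (2026).

### 1.2 Our Contributions

We prove a lower bound for arbitrary no-regret learners (Theorem 3.3) and give an algorithm that matches its threshold (Theorem 3.7). For $T=N^\tau$, the best worst-case squared distance to equilibrium is as follows.

| Regret requirement | $1<\tau<8/5$ | $\tau>8/5$ |
|---|---|---|
| None | exponentially small | exponentially small |
| $\tilde O(\sqrt T)$ | $\tilde\Theta(N/\sqrt T)$ | below every power of $T$ |

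Thus the rate of Ba et al. does have a matching lower bound under exact feedback, but its cause is the regret requirement, and it lasts only until $T\approx N^{8/5}$. Theorem 3.6 shows that the conflict also occurs with small noise and bounded derivatives.

Our lower bounds use adversaries who react to past actions, as rivals in a game do. Ba et al. state their regret theorem for sequences fixed in advance, but their algorithm also meets the adaptive requirement (Lemma 2.1).

## 2 Single-Agent Learning against an Adaptive Adversary

Fix $0<\beta\le 1/2$, $\ell\ge2$ and $L\ge6$. Let $\mathcal U$ be the set of $\beta$-strongly concave functions $u:[-1,1]\to[-L,L]$ with $\ell$-Lipschitz derivative. They satisfy $|u'|\le G:=L+2\ell$. The letter $C$ denotes constants that depend only on $(\beta,\ell,L)$.

In round $t$, a *learner* draws $x^t\in[-1,1]$ from a distribution determined by her past actions and rewards. Simultaneously, an *adversary* picks $u^t\in\mathcal U$, using her past actions and its own randomness. She observes $r^t=u^t(x^t)$. Her regret is
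$$\mathrm{Reg}_T=\sup_{\text{adversary}}\ \max_{p\in[-1,1]}\ \mathbb E\sum_{t=1}^T\big(u^t(p)-u^t(x^t)\big).$$

### 2.1 The Barrier Learner

We use Algorithm 1 of Ba et al. with horizon $M\ge2$, modulus $\beta/2$, barrier $\Psi(y)=-\log(1-y^2)$ and step size $\eta=1/(2L\sqrt M)$. Starting from $y^1=0$, it draws a uniform sign $\zeta^t$ and sets
$$A^t=\Big(\Psi''(y^t)+\tfrac{\eta\beta(t+1)}2\Big)^{-1/2},\qquad x^t=y^t+A^t\zeta^t,\qquad \hat v^t=r^t\zeta^t/A^t,$$
$$y^{t+1}=\arg\min_y\Big\{-\eta\hat v^ty+\tfrac{\eta\beta(t+1)}4(y-y^t)^2+D_\Psi(y,y^t)\Big\},$$
where $D_\Psi$ is the Bregman divergence.

**Lemma 2.1.** *For every adversary and every $p\in[-1,1]$, the barrier learner satisfies*
$$\mathbb E\sum_{t=1}^M\big(u^t(p)-u^t(x^t)\big)\le C\sqrt M\log M-\tfrac{\beta M}4\,\mathbb E(y^{M+1}-p)^2.$$

The negative term will later pay for rounds in which a player barely explores.

### 2.2 Regret from a Hidden Slope

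Write $\mathsf H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities $\mathsf H^2\le\mathrm{TV}\le\sqrt{2\mathsf H^2}$ and $2\mathsf H^2\le\mathrm{KL}$. Let $W=\{t:T/2<t\le T\}$. Given $0<R\le T/4$, put
$$p=2\sqrt{R/T},\qquad \gamma=3200\,p. \tag{2.1}$$

**Lemma 2.2.** *Suppose that an adversary facing a learner generates, round by round, a transcript with law $Q$. Let $P$ be another law on transcripts, and let $P_t,Q_t$ be the conditional laws of round $t$ given the past. Let $E_t$ be events determined by the past, empty for $t\notin W$. Assume that:*

1. *$\sum_{t\in W}P(E_t)\ge|W|/8$;*
2. *$\mathsf H^2(P_t,Q_t)\le1/(512T)$ for every $t$ and every past;*
3. *$\mathbb E_Q[u^t(p)-u^t(x^t)\mid\text{past}]\ge\frac{\gamma p}{100}\mathbf 1_{E_t}-\frac{p^2}2$ for every $t$.*

*Then $\mathrm{Reg}_T\ge2R$.*

Lemmas 2.1 and 2.2 are proved in Appendices A and B.

## 3 Multi-Agent Learning with Many Players

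### 3.1 Definitions and Benchmarks

**Definition 3.1.** The class $\mathfrak G_N$ consists of the games with continuous rewards $u_i:[-1,1]^N\to\mathbb R$ such that $u_i(\cdot,x_{-i})\in\mathcal U$ for all $i$ and $x_{-i}$, the field $v=(\partial_iu_i)_i$ is $\ell$-Lipschitz, and
$$\langle v(x)-v(x'),x-x'\rangle\le-\beta\|x-x'\|^2\quad\text{for all }x,x'.$$

These are smooth and strongly monotone games in the sense of Ba et al., with unit weights and $n=N$. The unique Nash equilibrium $x^\star$ is characterized by $v_i(x^\star)(x_i-x_i^\star)\le0$ for all $i$ and $x_i$.

Each player runs a learner with independent randomness and observes $r_i^t=u_i(x^t)$. The learners may differ and may depend on $N$ and $T$. We measure the actions actually played:
$$\mathrm{Err}_T=\max_{t\in W}\mathbb E\|x^t-x^\star\|^2.$$
Using a window prevents the players from suspending exploration for one announced round.

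**Proposition 3.2.** *The following hold in every game in $\mathfrak G_N$.*

1. *Barrier learners with $M=T$ have $\mathrm{Reg}_T\le C\sqrt T\log T$ and $\mathrm{Err}_T\le CN\log T/\sqrt T$.*
2. *If rewards are observed with errors at most $\sigma\in[0,1]$, players who take turns can achieve $\|x^t-x^\star\|^2\le CN(e^{-t/(CN)}+\sigma)$ for all $t$.*

The proof is in Appendix A.

### 3.2 Two Hard Examples

In both examples $v(x)=-x$, so every player has the dominant action $0$.

**Example 3.1 (Pure externalities).** Let $u_i(x)=-x_i^2/2+h_i(x_{-i})$, where $h_i$ is infinitely differentiable and $|h_i|\le1$.

**Example 3.2 (Aggregate externalities).** For $0<\sigma\le1$, player $i$ observes
$$r_i^t=-\tfrac12(x_i^t)^2+\tfrac12\sin\Big(\sum_{j\ne i}x_j^t+\tfrac{2\pi i}3+\xi_i^t\Big),$$
where the $\xi_i^t$ are independent and uniform on $[-\sigma,\sigma]$. The mean rewards form an analytic game in $\mathfrak G_N$ whose partial derivatives of every order are bounded by $1$. The observation error has mean zero and size at most $\sigma$.

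### 3.3 Lower Bounds

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Suppose that*
$$\sqrt T\le R\le cT\qquad\text{and}\qquad R^3T\le cN^4.$$
*For any $N$ learners that each have $\mathrm{Reg}_T\le R$, some game of Example 3.1 has*
$$\mathrm{Err}_T\ge cN/R.$$

**Remark 3.4.** Here is the intuition for $R=\sqrt T$. A unit slope hidden in $k$ rounds causes regret of order $k^2/T$. A player must therefore notice one that lasts $T^{3/4}$ rounds, which requires unpredictable moves at rate $T^{-3/4}$. Two of her rivals then move together in about $T(NT^{-3/4})^2$ rounds. There are more pairs than rounds, so most of these profiles are new and her reward contains an unknown offset. The slope can be hidden in these rounds if they number at least $T^{3/4}$, that is, if $T\le N^{8/5}$.

The next lemma shows that no way of randomizing avoids new profiles.

**Lemma 3.5.** *Let $X$ have independent real coordinates, at least $m\ge2$ of which have no atom heavier than $1-q$, where $q\le1/m$. Every set $\mathcal S$ of at most $T$ points satisfies*
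$$\Pr(X\notin\mathcal S)\ge\Big(\tbinom m2-T\Big)\,q^2/e.$$

The functions $h_i$ in Theorem 3.3 depend on the learners and may oscillate rapidly, as the model allows. In a smaller range, one fixed and regular game suffices.

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. Suppose that $\sqrt T\le R\le cT$ and $RT\log^2(1+N/\sigma)\le cN^2$. Any $N$ learners that each have $\mathrm{Reg}_T\le R$ incur $\mathrm{Err}_T\ge cN/R$ in Example 3.2.*

For instance, take $\sigma=T^{-10}$ and $T=N^\tau$ with $1<\tau<4/3$. Taking turns gives error $O(NT^{-10})$ in every game of the class. Learners with regret $\tilde O(\sqrt T)$ have error $\tilde\Omega(N/\sqrt T)$, even if they were designed for this one game.

Lemma 3.5 and Theorems 3.3 and 3.6 are proved in Appendices B, C and D.

### 3.4 Algorithm

All players run the same procedure, which uses no identities. It first finds a rough equilibrium, then refines it, and then checks at random times that the player's slope has not changed. A few players may have to move a long way during refinement. They receive extra updates and run an extra safety test.

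The inputs are $N$, $T$, a regret level $R$ and an accuracy $\delta\in(0,1/2]$. Let $\Lambda$ be the least odd integer above $C_0\log(T/\delta)$, where $C_0=C_0(\beta,\ell,L)$ is large. Put
$$\epsilon=\sqrt{R/T},\qquad s=\delta T^{-7},\qquad m_0=\lceil\Lambda N\epsilon\rceil,\qquad \nu=\frac{\Lambda}{R\sqrt\epsilon}.$$
Player $i$ keeps an *anchor* $z_i$, a *base action* $y_i$ and a status, *near* or *far*.

**Blocks.** A block of size $m$ lasts $m\Lambda$ rounds, during which base actions are fixed. A *long* block has $m=N$, and everyone participates. A *short* block has $m=m_0$, and only far players participate; the others play their base actions.

At the start of a block, a participant draws $\theta_i$ uniformly from $[0,1]$. She sets $s_i=-s$ if $y_i\ge0$ and $s_i=s$ otherwise. In each round, independently:

- she plays $y_i+s_i$ or $y_i+\theta_is_i$, each with probability $1/(16m)$;
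- if she is far and the block is long, she *audits*, by playing $z_i$, with probability $\nu$;
- otherwise she *rests* at $y_i$.

Her slope estimate $\hat g_i$ is the median reward at $y_i+s_i$ minus the median reward at rest, divided by $s_i$. It is $0$ if either sample is empty. To *step* is to replace $y_i$ by the projection of $y_i+\beta\hat g_i/\ell^2$ onto $[-1,1]$.

**Algorithm 1 (for player $i$).**

*Phase 1 (anchor).* Run the barrier learner $\Lambda$ times from scratch, with $M=\lfloor T/(4\Lambda)\rfloor$. Let $z_i$ be the median of the final iterates. Set $y_i=z_i$ and the status to near.

*Phase 2 (refine).* Repeat the following $\Lambda$ times:

- Play a long block. If near, step, and become permanently far if now $|y_i-z_i|>\sqrt\epsilon$.
- Play $\Lambda$ short blocks. If far, step after each one.

Then play a final long block. Keep its $\hat g_i,s_i,\theta_i$ and the set $\mathcal L_i$ of rewards received at rest in it.

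*Phase 3 (inspect).* In each round, *inspect* with probability $\rho_i=\Lambda(|y_i-z_i|+\epsilon)/R$, and otherwise play $y_i$. To inspect, draw $o$ uniformly from $\{0,s_i,\theta_is_i\}$ and play $y_i+o$. The inspection *fails* if $\mathrm{dist}(r_i^t-\hat g_io,\mathcal L_i)>2\ell s^2$.

*Alarms.* On any of the following events, run a new barrier learner for the remaining rounds.

- **(A1)** The running sum $Z_i$ of $(\mathbf 1\{\text{audit}\}/\nu-1)\,r_i^t$, over long-block rounds played while far, exceeds $R$.
- **(A2)** At the end of Phase 2, either $|\hat g_i|>G$, or $\max_{|p|\le1}\hat g_i(p-y_i)>1/T$, or some $b_0,b_1,b_2\in\mathcal L_i$ satisfy
$$|b_1-b_0|\ge\frac s{2T}\quad\text{and}\quad|b_2-b_0-\theta_i(b_1-b_0)|\le8\ell s^2. \tag{3.1}$$
- **(A3)** For some $k$, the first $k$ rounds of Phase 3 contain more than $\Lambda+\epsilon\rho_ik$ failures.

The list $\mathcal L_i$ lets a player recognize the effect of any single rival's inspection. Test (3.1) stops an adversary from using the list to disguise a change of slope.

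### 3.5 Regret and Last-Iterate Convergence

**Theorem 3.7.** *Suppose that*
$$\Lambda^2\sqrt T\le R\le T/\Lambda\qquad\text{and}\qquad R^3T\ge\Lambda^{16}N^4.$$
*Then Algorithm 1 has $\mathrm{Reg}_T\le CR$. If all players use it in any game in $\mathfrak G_N$, then $\mathrm{Err}_T\le\delta$.*

The proof is in Appendix E.

**Corollary 3.8.** *Let $T=\lceil N^\tau\rceil$ and $N\to\infty$.*

1. *If $1<\tau<8/5$, the best worst-case error over $\mathfrak G_N$ among learners with regret $\tilde O(\sqrt T)$ is $\tilde\Theta(N/\sqrt T)$. Among all learners it is at most $\exp(-\Omega(N^{\tau-1}))$. Hence no learner is doubly optimal.*
2. *If $\tau>8/5$, regret $\tilde O(\sqrt T)$ and error $T^{-\log T}$ are attainable together.*

The first part combines Proposition 3.2 and Theorem 3.3. The second is Theorem 3.7 with $\delta=T^{-\log T}$ and $R=\Lambda^2\sqrt T$.

## 4 Concluding Remarks and Future Directions

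A no-regret player has to be unpredictable, and her unpredictability is noise for everyone else. Under exact bandit feedback this forces error $N/\sqrt T$ on regret-optimal learners for $\tilde\Theta(N^{8/5})$ rounds, and no longer.

Several cases remain open. We do not know whether $4/3$ is the right exponent for games with bounded derivatives. We have not determined the dependence on the players' own dimensions. Finally, our lower bounds do not cover learners that are safe only against sequences fixed in advance, or players who share randomness hidden from the adversary.

## A Proofs of Lemma 2.1 and Proposition 3.2

Lemma 2.12 of Ba et al. is a pathwise inequality. In our notation, whenever $|r^t|\le L$ and $\eta\le1/(2L)$, every $p\in(-1,1)$ satisfies
$$D_\Psi(p,y^{t+1})+\tfrac{\eta\beta(t+1)}4(y^{t+1}-p)^2\le D_\Psi(p,y^t)+\tfrac{\eta\beta(t+1)}4(y^t-p)^2+2\eta^2L^2+\eta\hat v^t(y^t-p).$$
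If $|p|\le1-1/M$, then $D_\Psi(p,0)\le\log M$. Summing gives, for $k\le M+1$,
$$\tfrac{\beta k}4(y^k-p)^2\le C\sqrt M\log M+\sum_{t<k}\Big[\hat v^t(y^t-p)+\tfrac\beta4(y^t-p)^2\Big]. \tag{A.1}$$
We also have $(A^t)^2\le C\sqrt M/t$.

**Lemma 2.1.** Condition on the past and on $u^t$. The mean of $\hat v^t$ is a central difference, within $\ell A^t$ of $(u^t)'(y^t)$. By strong concavity and Young's inequality, the bracket in (A.1) has mean at most $u^t(y^t)-u^t(p)+\ell^2(A^t)^2/\beta$. Smoothness gives $u^t(y^t)\le\mathbb Eu^t(x^t)+\ell(A^t)^2/2$. Taking $k=M+1$ proves the lemma for $|p|\le1-1/M$. Moving $p$ by at most $1/M$ changes each side by at most $C$. ∎

**Proposition 3.2(1).** Given the past,
$$\mathbb E\hat v_i^t=\mathbb E\,v_i(y_i^t+A_i^tU,\,x_{-i}^t),$$
with $U$ uniform on $[-1,1]$. This is within $2\ell A_i^t$ of $\mathbb Ev_i(x^t)$. Hence $\|\mathbb E\hat v^t-v(y^t)\|\le3\ell\|A^t\|$, where $A^t=(A_i^t)_i$.

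For $p=(1-1/M)x^\star$, monotonicity and the equilibrium condition give
$$\langle v(y^t),y^t-p\rangle\le-\beta\|y^t-p\|^2+CN/M.$$
So the brackets in (A.1), summed over players, have conditional mean at most $C\|A^t\|^2+CN/M$. Therefore
$$\mathbb E\|y^k-x^\star\|^2\le CN\sqrt M\log M/k\qquad(k\le M+1). \tag{A.2}$$
Since $\|x^k-y^k\|^2\le CN\sqrt M/k$, the error bound follows. The regret bound is Lemma 2.1. ∎

**Proposition 3.2(2).** Let $\Phi(y)$ be the projection of $y+\beta v(y)/\ell^2$ onto the cube. It fixes $x^\star$ and is a contraction with factor $\kappa=\sqrt{1-\beta^2/\ell^2}$.

Stage $k$ has $N+1$ rounds. The players first play the current profile $y$. Then each in turn moves by $d_k=\max\{2^{-k},\sqrt\sigma\}$ in a feasible direction while the others stay at $y$. Finite differences give each $v_i(y)$ within $Cd_k$, and the players apply $\Phi$ using these estimates. The distances $e_k$ to $x^\star$ satisfy $e_{k+1}\le\kappa e_k+C\sqrt Nd_k$, which gives the claim. ∎

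## B Proofs of Lemmas 2.2 and 3.5

**Lemma 2.2.** Integrating out the rounds from last to first gives
$$\int\sqrt{dP\,dQ}\ge\big(1-\tfrac1{512T}\big)^T\ge1-\tfrac1{512}.$$
So $\mathrm{TV}(P,Q)\le1/16$, and $\sum_tQ(E_t)\ge|W|/16\ge T/32$. The expected regret against $p$ is at least $T\gamma p/3200-Tp^2/2=2R$. ∎

**Lemma 3.5.** By conditioning on the other coordinates, assume that $X$ has exactly $m$ coordinates. Fix one coordinate and consider the fibers of $\mathcal S$ along it. Replace each one-point fiber by $\{0\}$ and each larger fiber by $\{0,1\}$. Replace the law of this coordinate by Bernoulli$(q)$. The size of $\mathcal S$ does not increase, and its probability does not decrease.

After treating every coordinate, $X$ has law Bernoulli$(q)^{\otimes m}$. The set misses at least $\binom m2-T$ of the points with exactly two ones. Each has probability $q^2(1-q)^{m-2}\ge q^2/e$. ∎

## C Proof of Theorem 3.3

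Take $p,\gamma$ from (2.1) and put $w^2=c_1/R$. Choose the absolute constant $c_1$ small, and then $c$ small. Since $\sqrt T\le R\le cT$, we have
$$\gamma\le1,\qquad p\le\tfrac1{50},\qquad w\le\tfrac p{300},\qquad100\gamma^2w^2\le\tfrac1{1024T}. \tag{C.1}$$
Call player $j$ *calm* in round $t$ if $\mathbb E[(x_j^t)^2\mid\text{past}]\le w^2$.

Let $m=\lfloor N/2\rfloor$. Since $T^{5/2}\le R^3T\le cN^4$, we may assume $N\ge100$ and $T\le\frac12\binom m2$. Moreover,
$$\gamma^3T^2/N^2\le6400^3\sqrt c. \tag{C.2}$$

**Step 1: a reference process.** Let $\varphi(h)=\cos^2(\pi h/2)$ on $[-1,1]$, and zero elsewhere. This is a density with $\int((\sqrt\varphi)')^2=\pi^2/4$. Consequently,
$$\mathsf H^2(\varphi,\varphi(\cdot-a))\le2a^2\quad\text{for all }a. \tag{C.3}$$

A transcript lists all players' actions and rewards. Write $h_j^t=r_j^t+(x_j^t)^2/2$. Round $t$ is *fresh* for $j$ if $x_{-j}^t$ has not occurred before.

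Under the reference law $P$, actions are drawn by the given learners. In a fresh round, $h_j^t$ is drawn independently from $\varphi$. Otherwise it repeats its value from the first occurrence of $x_{-j}^t$. We claim that
$$\max_{t\in W}\mathbb E_P\|x^t\|^2>Nw^2/12. \tag{C.4}$$
Steps 2 and 3 suppose otherwise and reach a contradiction.

**Step 2: choosing a player.** Given the past, let $1-q_j$ be the mass of the heaviest atom of $x_j^t$, with $q_j=1$ if there is no atom. Let $\bar q$ be the $(m+1)$-st largest of the $q_j$. For $t\in W$, let $E_{j,t}$ be the event that $j$ is calm and $q_j\le\bar q$.

At least $N/2$ players have $q_j\le\bar q$. By Markov's inequality, the expected number of players who are not calm is at most $N/12$. So some player $i$ satisfies condition 1 of Lemma 2.2 with $E_t=E_{i,t}$.

Let $f$ be the conditional probability that round $t$ is fresh for $i$. At least $m$ other players have $q_j\ge\bar q$. Lemma 3.5, with $q=\min\{\bar q,1/N\}$, gives
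$$f\ge\tfrac1{50}\min\{1,N\bar q\}^2. \tag{C.5}$$

**Step 3: the adversary.** The adversary simulates all players other than $i$. In round $t$ it draws $x_{-i}^t$, and then draws the value $b$ that the rule defining $P$ would assign to $h_i^t$. Neither draw requires $x_i^t$. It plays
$$u^t(x)=-x^2/2+b+g\,(x-\bar x),$$
where $g\in[0,1]$ and $\bar x\in[-1,1]$ are specified below. After seeing $x_i^t$, it generates the other players' rewards by the rule defining $P$.

In fresh rounds $|h_i^t|\le3$, so $|b|\le3$ always, and $u^t\in\mathcal U$. Outside $E_t$, take $g=0$, so that $Q_t=P_t$. On $E_t$, put $q_0=1/(512\gamma T)<1$ and distinguish two cases.

*Case $\bar q\le q_0$.* Let $\bar x$ be a heaviest atom of $x_i^t$, and draw $g\sim\text{Bernoulli}(\gamma)$. The reward differs from its reference value only if $g=1$ and $x_i^t\ne\bar x$. Hence
$$\mathsf H^2(P_t,Q_t)\le\gamma q_i\le1/(512T).$$

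*Case $\bar q>q_0$.* Let $\bar x$ be the conditional mean of $x_i^t$. Take $g=\gamma/f$ if the round is fresh for $i$, and $g=0$ otherwise. For small $c$, (C.2) and (C.5) give
$$\gamma/f\le50\max\{\gamma,\ 512^2\gamma^3T^2/N^2\}\le1.$$
The conditional variance $V$ of $x_i^t$ is at most $\min\{w^2,4\bar q\}$. The laws $P_t$ and $Q_t$ differ only by a shift of $\varphi$ in fresh rounds. By (C.3) and (C.5),
$$\mathsf H^2(P_t,Q_t)\le\frac{2\gamma^2V}f\le100\gamma^2\max\Big\{w^2,\frac4{N^2q_0}\Big\}\le\frac1{512T}.$$
The last step uses (C.1), (C.2) and $\gamma^2/(N^2q_0)=512\gamma^3T/N^2$.

In both cases, $g$ has conditional mean $\gamma$ and is conditionally independent of $x_i^t$. Therefore
$$\mathbb E_Q[u^t(p)-u^t(x_i^t)\mid\text{past}]\ge\gamma(p-w)\mathbf 1_{E_t}-p^2/2.$$
Lemma 2.2 gives $\mathrm{Reg}_T\ge2R$, a contradiction. This proves (C.4).

**Step 4: passing to a fixed game.** Tile $\mathbb R^{N-1}$ by a uniformly shifted grid of cubes of side $\lambda<1$. The *core* of a cube is the concentric cube scaled by $1-\lambda$. Give each cube a smooth cutoff with values in $[0,1]$, supported inside the cube and equal to $1$ on its core. Let $h_j$ be the sum of these cutoffs with coefficients drawn from $\varphi$, independently for every cube and every $j$. This is a random game of Example 3.1.

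Draw each coefficient when its cube is first visited. Play can then be coupled with $P$ for as long as, for every $j$, the distinct points $x_{-j}^t$ lie in the cores of distinct cubes. For any fixed transcript, the probability over the shift that this holds throughout tends to $1$ as $\lambda\to0$.

By dominated convergence, the law of play tends to $P$ in total variation. So (C.4) holds in the random game for small $\lambda$, and hence for some realization of it. That realization has $\mathrm{Err}_T\ge c_1N/(12R)$. ∎

## D Proof of Theorem 3.6

Keep $p,\gamma,w$ and (C.1), and put $\Gamma=\log(1+N/\sigma)$. For small $c$ we have $N\ge24$. Let $P$ be the law of play in Example 3.2. Suppose, for a contradiction, that $\mathrm{Err}_T\le Nw^2/12$.

**Choosing a player.** Condition on the past and omit $t$. Let $Y=\sum_jx_j+\xi$, with $\xi$ independent and uniform on $[-\sigma,\sigma]$. Let $I_j=I(x_j;Y)$ be the mutual information. The actions are independent and $|Y|\le N+\sigma$, so
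$$\sum_jI_j\le I(x;Y)\le\log(2N+2\sigma)-\log(2\sigma)=\Gamma.$$

Write $\cos_+=\max\{\cos,0\}$. For $t\in W$, let $E_{j,t}$ be the event that:

- player $j$ is calm;
- $I_j\le12\Gamma/N$;
- $\mathbb E[\cos_+^3(Y+2\pi j/3)\mid\text{past}]\ge1/24$.

Among three angles spaced by $2\pi/3$, one has cosine at least $1/2$. So the last condition holds for a whole residue class modulo $3$. Each of the first two excludes at most $N/12$ players in expectation. Since $\lfloor N/3\rfloor-N/6\ge N/8$, some player $i$ satisfies condition 1 of Lemma 2.2 with $E_t=E_{i,t}$.

Let $f$ now denote the conditional density of $S_i=\sum_{j\ne i}x_j+2\pi i/3+\xi$, and write $f_a=f(\cdot-a)$. Let $x'$ be an independent copy of $x_i$, and put $\Delta=x_i-x'$. For the mixture $\bar f=\mathbb Ef_{x_i}$, we have $\mathbb E\,\mathrm{KL}(f_{x_i}\|\bar f)=I_i$. The triangle inequality gives
$$\mathbb E\,\mathsf H^2(f,f_\Delta)=\mathbb E\,\mathsf H^2(f_{x'},f_{x_i})\le4\,\mathbb E\,\mathsf H^2(f_{x_i},\bar f)\le2I_i. \tag{D.1}$$

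**The adversary.** Let $\psi=\cos_+^2$, which is $1$-Lipschitz. The adversary draws $S\sim f$ and $x'$ independently. On $E_t$, with probability $\gamma\psi(S)$, it plays
$$u^t(x)=-\tfrac12x^2+\tfrac12\sin(S+x-x').$$
In all other cases it plays $-\frac12x^2+\frac12\sin S$. Both functions belong to $\mathcal U$.

After seeing $x_i$, it computes the realized argument $\tilde S$ of the sine. Only then does it draw the simulated actions $x_{-i}$, from their reference conditional law given $S_i=\tilde S$ (arbitrarily if $f(\tilde S)=0$). It generates the other players' rewards as in the game. With $\tilde S=S$, this procedure reproduces $P_t$.

**Condition 2.** On $E_t$, and given $(x_i,x')$, the density of $\tilde S$ is
$$\tilde f=(1-\gamma\psi)f+\gamma\psi_\Delta f_\Delta,\qquad\text{where }\psi_\Delta=\psi(\cdot-\Delta).$$
Compare both $f$ and $\tilde f$ with $\hat f=(1-\gamma\psi+\gamma\psi_\Delta)f$. Pointwise,
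$$\big|\hat f^{1/2}-f^{1/2}\big|\le\gamma|\Delta|f^{1/2},\qquad\big|\tilde f^{1/2}-\hat f^{1/2}\big|\le\sqrt\gamma\,\big|f_\Delta^{1/2}-f^{1/2}\big|.$$
Thus $\mathsf H^2(f,\tilde f)\le\gamma^2\Delta^2+2\gamma\mathsf H^2(f,f_\Delta)$. Data processing and (D.1) yield
$$\mathsf H^2(P_t,Q_t)\le2\gamma^2w^2+48\gamma\Gamma/N\le1/(512T),$$
by (C.1) and $\gamma T\Gamma/N\le6400\sqrt c$.

**Condition 3.** We have
$$\sin(S+p-x')-\sin(S+x_i-x')\ge p\cos S-p^2/2-|x_i|-2|x'|.$$
On $E_t$, the $3$-Lipschitz continuity of $\cos_+^3$ gives $\mathbb E\cos_+^3S\ge1/24-3w\ge1/25$. So the sine term contributes at least
$$\tfrac\gamma2\big(p/25-p^2/2-3w\big)\ge\gamma p/100$$
to the conditional regret. The quadratic term contributes at least $-p^2/2$ in every round.

Lemma 2.2 now gives $\mathrm{Reg}_T\ge2R$, a contradiction. ∎

## E Proof of Theorem 3.7

The constants $C$ below do not depend on $C_0$, so $\Lambda$ may be assumed larger than any of them. The hypotheses give
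$$N\le\frac R{\Lambda^4\sqrt\epsilon}\le T,\qquad T\ge\Lambda^6,\qquad\frac\Lambda R\le\nu\le\Lambda^{-3},\qquad m_0\nu\le\tfrac18,\qquad\rho_i\le1. \tag{E.1}$$
Long blocks occupy $(\Lambda+1)\Lambda N\le2R/(\Lambda^2\sqrt\epsilon)$ rounds in total. Short blocks occupy $\Lambda^3m_0\le2R$ rounds. Hence Phases 1 and 2 end by round $T/2$.

### E.1 Regret

Fix an adversary and a comparator $p\in[-1,1]$. Omit the index $i$, and put $d=|p-z|$. Note that $R=\epsilon^2T$.

**Phase 1 and the fallback.** At least half of the $\Lambda$ final iterates are at distance at least $d$ from $p$. By Lemma 2.1, Phase 1 and the rounds after an alarm together contribute at most
$$CR-\tfrac{\beta T}{64}\,\mathbb Ed^2. \tag{E.2}$$

**Phase 2.** Short blocks contribute at most $4LR$. In long blocks, split the regret into $u^t(p)-u^t(z)$ and $u^t(z)-u^t(x^t)$.

The first terms sum to at most $GdR/\sqrt\epsilon\le G\epsilon Td$. While the player is near, each second term is at most $G(\sqrt\epsilon+s)$, for a total of at most $CR$. While she is far, the second term has the same conditional mean as the increment of $Z$. By (A1), the final value of $Z$ is at most $R+L/\nu\le CR$.

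So Phase 2 contributes at most $CR+C\epsilon T\,\mathbb Ed$.

**Phase 3.** Condition on the history at the start of this phase. Put $a_t=(u^t)'(y)-\hat g$, and call the round *bad* if $|a_t|>1/T$.

In a bad round, at least one of the three offsets would fail. Otherwise, by smoothness, there would be $b_0,b_1,b_2\in\mathcal L$ within $4\ell s^2$ of
$$u^t(y),\qquad u^t(y)+a_ts_i,\qquad u^t(y)+\theta a_ts_i,$$
respectively. These would satisfy (3.1), which (A2) excludes. A bad round therefore produces a failure with probability at least $\rho/3$.

Let $K$ count the rounds played in this phase, and $K_{\rm bad}$ the bad ones. By (A3), there are at most $\Lambda+1+\epsilon\rho K$ failures. Thus
$$\mathbb EK_{\rm bad}\le\frac{6R}{|y-z|+\epsilon}+3\epsilon\,\mathbb EK.$$
Strong concavity and (A2) give
$$u^t(p)-u^t(x^t)\le Gs+\tfrac3T+2G|p-y|\,\mathbf 1\{\text{bad}\}-\tfrac\beta2(p-y)^2.$$
Since $|p-y|\le d+|y-z|$, the phase contributes at most
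$$C+12GR\Big(1+\frac d\epsilon\Big)+\Big(6G\epsilon|p-y|-\tfrac\beta2(p-y)^2\Big)\mathbb EK\le CR+C\epsilon Td.$$

Adding (E.2) and maximizing over $d$ gives $\mathrm{Reg}_T\le CR+C\epsilon^2T\le CR$.

### E.2 Convergence

We analyze the process in which alarms are ignored, and show that with high probability no alarm condition is met. On that event it coincides with the real process.

**Anchors.** The $\Lambda$ joint runs in Phase 1 are independent. By (A.2), each final iterate has mean squared error at most $CN\Lambda^{3/2}/\sqrt T\le N\epsilon^2/32$. By the Markov and Hoeffding inequalities, with probability at least $1-e^{-\Lambda/32}$, at least $3\Lambda/4$ runs have squared error at most $N\epsilon^2/4$.

In each coordinate, at least $\Lambda/4$ of those runs are at least as far from $x_i^\star$ as the median. Summing over coordinates gives
$$\|z-x^\star\|^2\le N\epsilon^2. \tag{E.3}$$

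**Blocks.** Call a block *correct* if each participant's two medians equal $u_i(y_i+s_i,y_{-i})$ and $u_i(y)$. In that case $\hat g_i=v_i(\tilde y_i,y_{-i})$ for some $\tilde y_i$ between $y_i$ and $y_i+s_i$.

Suppose at most $m_0$ players are far when a block starts. By (E.1), all rivals of a given player rest with probability at least $3/4$ in each round, independently of her own choice. Each of her two samples has expected size at least $\Lambda/16$. Chernoff bounds show that undisturbed rounds form a strict majority of every such sample, except with probability $CNe^{-\Lambda/C}$. The block is then correct.

**Refinement.** Assume (E.3) and that all blocks so far are correct. Let $B$ and $F$ be the sets of near and far players. Let $y^\circ$ agree with $y$ on $B$, and let $y_F^\circ$ be the equilibrium among the far players given $y_B$.

Each short block applies the $\kappa$-contraction $y_F\mapsto\Phi(y_B,y_F)_F$ with error at most $\sqrt Ns$, where $\Phi$ is as in Appendix A. Since $\kappa^\Lambda\le s$, at the start of every long block we have
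$$\|y-y^\circ\|\le C\sqrt Ns. \tag{E.4}$$
Because $\Phi(y^\circ)_F=y_F^\circ$, contraction toward $x^\star$ gives
$$\|\Phi(y^\circ)_B-x_B^\star\|^2+(1-\kappa^2)\|y_F^\circ-x_F^\star\|^2\le\kappa^2\|y_B-x_B^\star\|^2. \tag{E.5}$$

Put $e_0=\|z-x^\star\|$. Let $e_k$ be the norm of $y-x^\star$ just after the step following the $k$-th long block, restricted to the players who took that step. The set $B$ only shrinks, so (E.4) and (E.5) give $e_{k+1}\le\kappa e_k+C\sqrt Ns$. Hence
$$e_k\le\sqrt N(\kappa^k\epsilon+Cs).$$

A player becomes far only if her anchor, or her base action after one of these steps, is more than $\sqrt\epsilon/2$ from $x_i^\star$. The number of far players is therefore at most
$$\frac4\epsilon\sum_ke_k^2\le CN\epsilon\le m_0.$$
This is the hypothesis needed for the next block. By induction and a union bound, all blocks are correct except with probability $CT^2e^{-\Lambda/C}$. Using (E.4) and (E.5) again,
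$$\|y-z\|\le C\sqrt N\epsilon\ \text{ in every long block},\qquad\|y-x^\star\|\le C\sqrt Ns\ \text{ in the final one}. \tag{E.6}$$

**Alarm (A1).** Work on the event (E.3), and stop $Z_i$ after the first incorrect block. In a long block, (E.4) implies $v_i(y)(z_i-y_i)\le C\sqrt Ns$ for a far player. Strong concavity and Young's inequality then give
$$u_i(z_i,x_{-i}^t)-u_i(x^t)\le C\sqrt Ns+\tfrac{\ell^2}{2\beta}\|x^t-y\|^2.$$
This also holds when $i$ audits, since the left side is then zero.

Given the past, $\mathbb E\|x^t-y\|^2\le Ns^2+\nu\|y-z\|^2$. By (E.1) and (E.6), the conditional means of the increments of $Z_i$ sum, up to any time, to at most $1+C\Lambda N\epsilon\le R/2$.

Freedman's (1975) inequality states that a martingale with increments bounded by $b$ and total conditional variance at most $V$ ever exceeds $a$ with probability at most $\exp(-a^2/(2V+2ab))$. For the centered increments of $Z_i$, we may take $b=2LR/\Lambda$, $V=L^2R^2/\Lambda$ and $a=R/2$. So this alarm has probability at most $e^{-\Lambda/C}$ per player.

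**Alarm (A2).** Correctness of the final block and (E.6) give $|\hat g_i|\le G$ and $\hat g_i(p-y_i)\le C\sqrt Ns\le1/T$ for all $|p|\le1$.

Nobody reacts within a block, so the list $\mathcal L_i$ is independent of $\theta_i$. Each of its at most $T^3$ triples satisfies (3.1) with probability at most $32\ell sT$. Summed over triples and players, the probability is at most $32\ell\delta/T^2$.

**Alarm (A3).** Except with probability $CNe^{-\Lambda/C}$, the final block contains a round in which everyone rests and, for each player and each of her two offsets, a round in which she uses that offset while everyone else rests. Then $\mathcal L_i$ contains $u_i(y_i,x_{-i}^t)$ for every Phase 3 round in which at most one rival inspects. In such a round, the Lipschitz bound on $v_i$ gives
$$|u_i(y_i+o,x_{-i}^t)-u_i(y_i,x_{-i}^t)-\hat g_io|\le2\ell s^2.$$
So a failure requires that $i$ and at least two rivals inspect together.

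By Cauchy–Schwarz, (E.6) and (E.1),
$$\sum_j\rho_j\le C\Lambda N\epsilon/R\le\sqrt\epsilon.$$
The number of failures in $k$ rounds is thus dominated by a Binomial$(k,\epsilon\rho_i/2)$ variable. By the exponential Markov inequality, it exceeds $\Lambda+\epsilon\rho_ik$ with probability at most $e^{-\Lambda}$. We take a union bound over $i$ and $k$.

**Conclusion.** For large $C_0$, the exceptional events have total probability at most
$$CT^2e^{-\Lambda/C}+32\ell\delta/T^2\le\delta/(8T).$$
Outside them no alarm occurs, and $\|x^t-x^\star\|\le C\sqrt Ns$ throughout Phase 3. Since $\|x^t-x^\star\|^2\le4N$ always,
$$\mathrm{Err}_T\le CNs^2+4N\delta/(8T)\le\delta.\qquad∎$$
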